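# Cycle-Spun Partitions and Total Variation: The Penalty Behind SPIRAL-RDP-TI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPIRAL framework for Poisson inverse problems offers two seemingly unrelated image models: a convex total variation (TV) penalty, and a nonconvex count of the cells of a recursive dyadic partition (RDP). The second works well only when it is averaged over all shifts of the grid, and the averaged method comes with no objective function. We ask what it minimizes. On bounded images and in a fine-grid limit, we show that its penalty Γ-converges to exactly the isotropic total variation. The weight is $\sqrt{\alpha\tau/6}$, where $\tau$ is the price of a cell and $1/\alpha$ is the step length. Without shift averaging the limit is zero. The same argument identifies translation-invariant Haar hard thresholding at threshold $\theta$ with anisotropic TV of weight $\theta/6$. On a finite grid, as long as no single pixel becomes a cell, we also prove a global $O(1/K)$ bound of TV type for the iterates, from any initialization and with logarithmic losses in the weight.

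## I. Introduction

Photon-limited imaging systems record counts $y\sim\mathrm{Poisson}(Af^\star)$, and the quality of a reconstruction of $f^\star$ depends heavily on the regularizer. The SPIRAL method of Harmany, Marcia and Willett [1] alternates a gradient step on the negative log-likelihood with a nonnegative denoising step. In their tomography experiment, denoising on a dyadic partition gives an average error of 34.9%. Averaging that denoiser over shifts (SPIRAL-RDP-TI) lowers the error to 27.7%, and TV denoising gives 24.3%.

The shift average, known as cycle spinning [2], is presented in [1] as a way to obtain a smoother estimate. We show that it changes the image model: a count of cells becomes a total variation.

### A. Problem formulation

We regard an image with $n=4^J$ pixels, $J\ge2$, as a function on the torus $\mathbb T=(\mathbb R/\mathbb Z)^2$ that is constant on pixels of side $h=2^{-J}$. These functions form the space $X_J$. Norms, inner products and gradients are those of $L^2(\mathbb T)$ unless marked otherwise. The data term of interest is

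$$F(f)=\sum_i\big[\langle A_i,f\rangle-y_i\log(\langle A_i,f\rangle+\beta)\big],\tag{1}$$

with bounded kernels $A_i\ge0$ and $\beta>0$. The isotropic total variation is

$$\|f\|_{\rm TV}=\sup\Big\{-\int f\,\mathrm{div}\,\varphi:\ \varphi\in C^\infty(\mathbb T;\mathbb R^2),\ |\varphi|\le1\Big\}.$$

For $f\in X_J$, it is the sum over pixel edges of length times absolute jump.

Let $t$ be one of the $n$ pixel shifts, and let $\mathbb E$ denote the average over $t$. A *$t$-square* is a set $t+\ell(k+[0,1)^2)$ with $k\in\mathbb Z^2$ and $\ell\in\{h,2h,4h,\dots,1\}$. The coarsest shifted RDP representing $v\in X_J$ splits exactly those $t$-squares on which $v$ is not constant. Its number of cells, less one, is

$$N_t(v)=3\,\#\{t\text{-squares on which }v\text{ is not constant}\}.$$

The RDP denoiser of [1] with constant fits, and its cycle-spun version, are

$$f_t\in\arg\min_{v\in X_J,\ v\ge0}\ \tfrac12\|s-v\|^2+\lambda N_t(v),\qquad f=\mathbb Ef_t.\tag{2}$$

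We take cycle spinning in its standard sense, the average over all periodic shifts. Ties may be broken arbitrarily, and $D_\lambda(s)$ denotes the set of possible outputs $f$. The iteration under study is

$$s^k=f^k-\tfrac1{\alpha_k}\nabla F(f^k),\qquad f^{k+1}\in D_{\tau/\alpha_k}(s^k).\tag{3}$$

Because we integrate where [1] sums over pixels, our $\alpha_k$ is $n$ times the one in [1].

### B. Related work

The closest results link TV to *soft* thresholding. Steidl, Weickert, Brox, Mrázek and Welk [3] showed in one dimension that cycle-spun Haar shrinkage at a single scale discretizes TV diffusion. Other single-scale shrinkage rules correspond to other nonlinear diffusions [4]. Kamilov, Bostan and Unser used cycle spinning to implement TV denoising [5] and gave it a variational justification in inverse problems [6]; see also [7]. Cai, Dong, Osher and Shen [8] obtained TV-type energies as Γ-limits of weighted $\ell_1$ frame penalties. In these links to TV, the penalty is an $\ell_1$ norm of differences from the outset. The penalty in (2) ignores amplitudes, and all scales compete in it.

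Dyadic partition estimators are closely tied to Haar thresholding [9], [10]. Cohen, DeVore, Petrushev and Xu [11] proved that Haar thresholding produces near-minimizers of the planar TV denoising functional, up to constant factors. That result uses a single grid and does not identify a limiting penalty.

Nonconvex approximations of TV have also been studied for double integrals of thresholded differences. An exact Γ-limit is known for one such family [12]. For a related family, Gobbino and Picenni [13] proved a lower bound by a dyadic argument, with a constant that they suspect is not optimal. We know of no earlier computation of the Γ-limit for a cycle-spun multiscale counting penalty.

We borrow three tools: the proximal average [14], in its nonconvex form [15]; the one-third shift of a dyadic grid, familiar in harmonic analysis [16]; and the telescoping argument for proximal gradient methods [17]. The coarea formula and the compact embedding of $BV$ in $L^1$ can be found in [18].

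### C. Contributions

Theorem 1 determines the limit of the penalty implicit in (2), including its constant. The limit is convex and rotation invariant, although the method counts axis-parallel squares. The main step is a lower bound that loses nothing in passing from one scale to the next (Lemma 3). Corollary 1 treats classical translation-invariant hard thresholding.

Theorem 2 concerns the iterates on a finite grid. Whereas [1] claims only local optimality for partition penalties, this theorem compares the iterates with every nonnegative image. It rests on an inequality between two shifted partitions (Lemma 2).

## II. Algorithms and Their Penalties

We use the following notation for a pixel-aligned square $Q$ of dyadic side $\ell\ge2h$. The vector $d_Q(f)\in\mathbb R^3$ holds the $L^2$-normalized Haar coefficients of $f$ on $Q$. Thus

$$d^1_Q(f)=\frac1\ell\Big(\int_{\text{right half}}f-\int_{\text{left half}}f\Big),$$

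$d_Q^2$ is the vertical analogue, and $d_Q^3$ is the diagonal coefficient. We write $\mathrm{av}_\ell$ for the average over all $n$ positions of $Q$. A sum over the $t$-squares of side $\ell$, averaged over $t$, equals $\ell^{-2}\mathrm{av}_\ell$.

### A. Partition-based method as a proximal step

For a family $(v_t)$ in $X_J$ with mean $f=\mathbb Ev_t$, put

$$\bar N=\mathbb EN_t(v_t),\qquad V=\mathbb E\|v_t-f\|^2 .$$

For $f\ge0$ in $X_J$, define

$$R_\lambda(f)=\min\big\{\lambda\bar N+\tfrac12V:\ v_t\ge0,\ \mathbb Ev_t=f\big\}.\tag{4}$$

Each $N_t$ is lower semicontinuous and $V$ is coercive in the family. Hence the minimum is attained and $R_\lambda$ is lower semicontinuous. The next lemma is the proximal average identity [14], [15].

**Lemma 1.** $D_\lambda(s)=\arg\min_{f\ge0}\ \tfrac12\|s-f\|^2+R_\lambda(f)$.

*Proof.* Every family with mean $f$ satisfies

$$\mathbb E\big[\tfrac12\|s-v_t\|^2+\lambda N_t(v_t)\big]=\tfrac12\|s-f\|^2+\lambda\bar N+\tfrac12V .$$

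Minimize the left side separately for each $t$. Minimize the right side first over families with a given mean, and then over the mean. ∎

With a constant $\alpha$, iteration (3) is therefore the proximal gradient method for

$$\Phi(f)=F(f)+\alpha R_{\tau/\alpha}(f).\tag{5}$$

### B. Comparison of two shifts

Call $v$ *$t$-coarse* if it is constant on every $t$-square of side $2h$, so that its partition has no single-pixel cells. Suitably shifted coarse partitions cannot place their jumps in the same positions. Their fits can thus be close only if the jumps are small.

**Lemma 2.** *If each $v_t$ is $t$-coarse, then*

$$\|\mathbb Ev_t\|_{\rm TV}\le\mathbb E\|v_t\|_{\rm TV}\le48\sqrt{\bar NV}.$$

*Proof.* Let $\omega$ be the multiple of $h$ nearest to $1/3$, so that $|\omega-1/3|=h/3$. For dyadic $r\in[2h,1]$,

$$\mathrm{dist}(\omega,r\mathbb Z)\ge r/3-h/3\ge r/6.\tag{6}$$

Fix $t$ and let $t'=t+(\omega,\omega)$. Let $P$ and $P'$ be the partitions of $v=v_t$ and $w=v_{t'}$. We claim that

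$$\|v\|_{\rm TV}^2\le288\,\big(N_t(v)+N_{t'}(w)\big)\,\|v-w\|^2.\tag{7}$$

We may assume that $v$ is not constant, so $N_t(v)\ge3$.

Call the common boundary of two horizontally adjacent cells of $P$ an *edge*. An edge $e$ is a whole side of the smaller cell, so there are at most $2|P|$ edges. Let $\ell_e$ be its length and $a_e$ the absolute jump of $v$ across it.

Refine $P'$ by cutting every cell of side greater than $\ell_e$ into $t'$-squares of side $\ell_e$. Each resulting square $Q$ that meets $e$ defines a *piece* $e\cap Q$. The side $r$ of $Q$ lies in $[2h,\ell_e]$, and the abscissa of $e$ lies in $t_1+r\mathbb Z$. By (6), the rectangle $B$ extending a distance $r/6$ to each side of the piece lies in $Q$, where $w$ is constant. On the two halves of $B$, the function $v-w$ takes constant values that differ by $a_e$. Hence

$$\int_B(v-w)^2\ge\frac{a_e^2\,|e\cap Q|\,r}{12}\ge\frac{(a_e|e\cap Q|)^2}{12}.$$

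These rectangles do not overlap. Indeed, each half lies in a cell of $P$ and extends at most one sixth of that cell's width from a vertical side. Halves attached to the same side come from disjoint pieces.

Each edge has at most two pieces with $r=\ell_e$. If $r<\ell_e$, then $Q$ is a cell of $P'$. Only one abscissa in $t_1+r\mathbb Z$ crosses this cell, so at most two edges longer than $r$ meet it. The number of pieces is therefore at most

$$4|P|+2|P'|\le6\big(N_t(v)+N_{t'}(w)\big).$$

By Cauchy–Schwarz, $\sum_ea_e\ell_e\le\sqrt{72(N_t(v)+N_{t'}(w))}\,\|v-w\|$. Horizontal edges obey the same bound, which proves (7).

Finally, average the square root of (7) over $t$. Cauchy–Schwarz and $\mathbb E\|v_t-v_{t'}\|^2\le4V$ give the constant $\sqrt{288\cdot2\cdot4}=48$. The first inequality of the lemma is convexity. ∎

### C. Total variation penalty

To see where the constant comes from, consider a ramp of slope $r$ in any direction. Cells of side $\ell$ cost $r^2\ell^2/24+\lambda/\ell^2$ per unit area, and the minimum over $\ell$ is $r\sqrt{\lambda/6}$. The difficulty is to exclude cheaper fine structure, such as staircases for which each shift chooses its own favorable partition.

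Fix $M>0$ and let $\mathcal B=\{f\in L^1(\mathbb T):0\le f\le M\}$. Our tool is the Huber function

$$U(x,b)=\max_{|p|\le b}\ \big(\tfrac43px-\tfrac13p^2\big),\qquad x\in\mathbb R,\ b\ge0.$$

It is convex in $x$ and nondecreasing in $b$, and

$$\tfrac43b|x|-\tfrac13b^2\le U(x,b)\le\tfrac43x^2.\tag{8}$$

**Lemma 3.** *Let $f\in X_J\cap\mathcal B$, and let $q:\mathbb T\to[0,1]^2$ satisfy $|q|\le1$. For $i=1,2$, put $x^i_Q=d^i_Q(f)/\sqrt{6\lambda}$ and $b_Q^i=\inf_Qq_i$. Suppose that $\ell_*=2^mh$, with $m\ge1$, satisfies $M\ell_*\le\sqrt{24\lambda}$. Then for every dyadic $L\in[\ell_*,1]$,*

$$R_\lambda(f)\ge(1-4^{-m})\,\frac{3\lambda}{L^2}\ \mathrm{av}_L\sum_{i=1}^2U(x_Q^i,b_Q^i).$$

*Proof.* Write $x_Q=(x_Q^1,x_Q^2)$ and set

$$c_\ell=\ell^{-2}\,\mathrm{av}_\ell\min(|x_Q|^2,1),\qquad \Psi_\ell=\ell^{-2}\,\mathrm{av}_\ell\sum_iU(x_Q^i,b_Q^i).$$

Take any family in (4) and a $t$-square $Q$. If $Q$ is split for $v_t$, it contributes $3\lambda$ to $\lambda N_t(v_t)$. Otherwise $d_Q(v_t)=0$, and $Q$ contributes at least $3\lambda|x_Q|^2$ to the Haar expansion of $\frac12\|f-v_t\|^2$. Averaging over $t$ gives

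$$R_\lambda(f)\ge3\lambda\sum_{\ell\ge2h}c_\ell.\tag{9}$$

*A relation between scales.* Let $Q$ have side $\ell\ge4h$, and cut it into two rows and four columns. If $I_0,\dots,I_3$ are the integrals of $f$ over the four parts of one row, then

$$I_2+I_3-I_0-I_1=(I_1-I_0)+2(I_2-I_1)+(I_3-I_2).$$

Thus $x_Q^1/4$ is a convex combination of the values $x^1_{Q'}$ on six squares $Q'\subset Q$ of side $\ell/2$. The weights are $\frac18,\frac14,\frac18$ in each row. The same holds for $x_Q^2$ with rows and columns exchanged. The middle squares are not dyadic children of $Q$, so this is where shift averaging is needed.

*A scalar inequality.* The function $\psi(p,x)=\frac43px-\frac13p^2$ satisfies

$$\psi(p,x)=p^2+4\psi(p,\tfrac x4)=\big(px-\tfrac14p^2\big)+4\psi(\tfrac p4,\tfrac x4).$$

For $|p|\le b$ we have $p^2\le b^2$ and $px-p^2/4\le x^2$. Therefore

$$U(x,b)\le\min(x^2,b^2)+4U(x/4,b).\tag{10}$$

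*Recursion.* Apply (10) to both components. Since $(b_Q^1)^2+(b_Q^2)^2\le1$, the two minima sum to at most $\min(|x_Q|^2,1)$. For the remaining terms, use the relation between scales, Jensen's inequality and $b^i_{Q'}\ge b^i_Q$. As $Q$ runs over all positions, so does each $Q'$. We obtain $\Psi_\ell\le c_\ell+\Psi_{\ell/2}$, and hence

$$\Psi_L\le\sum_{\ell_*<\ell\le L}c_\ell+\Psi_{\ell_*}.\tag{11}$$

*The finest scales.* For $\ell\le\ell_*$, Bessel's inequality gives

$$6\lambda|x_Q|^2\le\int_Q(f-M/2)^2\le M^2\ell^2/4\le6\lambda .$$

So $c_\ell=\ell^{-2}\mathrm{av}_\ell|x_Q|^2$ at these scales. The relation between scales and Jensen's inequality now give $c_{\ell/2}\ge c_\ell/4$ for $4h\le\ell\le\ell_*$. Using (8),

$$\sum_{2h\le\ell\le\ell_*}c_\ell\ge\tfrac43(1-4^{-m})\,c_{\ell_*}\ge(1-4^{-m})\Psi_{\ell_*}.$$

Together with (9) and (11), this proves the lemma. ∎

For the rest of this section, $J\to\infty$ and $\lambda=\lambda_J$ satisfies

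$$\lambda\to0,\qquad n\lambda\to\infty.\tag{12}$$

The first condition makes cells cheap on the scale of the image. The second makes them expensive on the scale of a pixel.

**Lemma 4.** *If $f_J\in X_J\cap\mathcal B$ and $f_J\to f$ in $L^1$, then $\liminf\sqrt{6/\lambda}\,R_\lambda(f_J)\ge\|f\|_{\rm TV}$.*

*Proof.* Fix a smooth field $\varphi$ with $|\varphi|\le1$, and fix $\varepsilon>0$. Put $q_i=(|\varphi_i|+\varepsilon)/(1+2\varepsilon)$, so that $|q|\le1$. Let $Q(z)=z+[0,L)^2$. For every sufficiently small dyadic $L$ and all $z$, we have $b^i_{Q(z)}\ge|\varphi_i(z)|/(1+2\varepsilon)$.

Fix such an $L$, and apply Lemma 3 with the largest admissible $m$. By (12), $m\to\infty$ and $\ell_*\to0$. The lower bound in (8) gives

$$\sqrt{6/\lambda}\,R_\lambda(f_J)\ge(1-4^{-m})\Big[\mathrm{av}_L\sum_ib_Q^i\,\frac{4|d_Q^i(f_J)|}{L^2}-\frac{\sqrt{6\lambda}}{L^2}\Big].$$

The functions $z\mapsto4L^{-2}d^i_{Q(z)}(f_J)$ converge uniformly to the continuous function $G_L^i(z)=4L^{-2}d^i_{Q(z)}(f)$. The average is a Riemann sum, so

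$$\liminf\sqrt{6/\lambda}\,R_\lambda(f_J)\ge\frac1{1+2\varepsilon}\sum_i\int\varphi_i\,G_L^i .$$

Now $G^i_L(z)$ is the average, over one half of $Q(z)$, of the difference quotient of $f$ in direction $i$ with increment $L/2$. Thus $G_L^i\to\partial_if$ in distributions as $L\to0$. Let $L\to0$, then $\varepsilon\to0$, and take the supremum over $\varphi$. ∎

The matching upper bound needs care because cell sides are dyadic, so only certain slopes attain the optimal cost. We rebuild the image using one such slope.

**Lemma 5.** *For every $f\in\mathcal B$ there are $f_J\in X_J\cap\mathcal B$ with $f_J\to f$ in $L^1$ and $\limsup\sqrt{6/\lambda}\,R_\lambda(f_J)\le\|f\|_{\rm TV}$.*

*Proof.* We may assume $\|f\|_{\rm TV}<\infty$. By a diagonal argument, it suffices to obtain both conclusions up to an arbitrarily small error. Mollification preserves $\mathcal B$ and does not increase TV, so we may also assume that $f$ is smooth.

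Fix a small $a>0$. By Sard's theorem and the coarea formula, there is $c\in(0,a)$ such that the sets $S_j=\{f>c+ja\}$, $j\ge1$, have smooth boundaries and

$$a\sum_j\mathrm{Per}(S_j)\le\|f\|_{\rm TV}.$$

These boundaries are disjoint. The function $w=a\sum_j1_{S_j}$ satisfies $0\le w\le f\le w+2a$. Define

$$w_r(x)=\sum_j\min\{a,\ r\,\mathrm{dist}(x,S_j^c)\}\in\mathcal B,$$

with $\mathrm{dist}(x,\emptyset)=\infty$. Let $\Omega$ be the union of the collars $\{0<\mathrm{dist}(x,S_j^c)<a/r\}$. For large $r$ the collars are disjoint. On $\Omega$ the function $w_r$ is smooth with $|\nabla w_r|=r$, and off $\overline\Omega$ it is locally constant. As $r\to\infty$,

$$w_r\to w\ \text{ in }L^1,\qquad r|\Omega|\to a\sum_j\mathrm{Per}(S_j).\tag{13}$$

Fix a large $r_0$. For each small $\lambda$, choose a dyadic $\ell$ and $r\in[r_0,4r_0)$ with $r\ell^2=\sqrt{24\lambda}$. Then $\ell$ is of order $\lambda^{1/4}$, so $\ell\ge h$ eventually. The implied constants below are uniform in $t$, $J$ and $r\in[r_0,4r_0]$.

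For each $t$, split exactly those $t$-squares that meet $\overline\Omega$ and have side greater than $\ell$. Let $v_t$ be the cellwise average of $w_r$. The set $\partial\Omega$ meets $O(1/\ell')$ of the $t$-squares of side $\ell'$. Consequently $|\Omega|/\ell^2+O(1/\ell)$ cells meet $\overline\Omega$. Every other cell is the root or has a parent meeting $\partial\Omega$, so there are $O(1/\ell)$ of those.

The squared error of $v_t$ is zero on cells that miss $\overline\Omega$. It is $O(\ell^4)$ on each cell meeting $\partial\Omega$. By Taylor's theorem, it is $r^2\ell^4/12+O(\ell^5)$ on each cell inside $\Omega$. Therefore

$$\begin{aligned}\tfrac12\|w_r-v_t\|^2+\lambda N_t(v_t)&\le|\Omega|\Big(\frac{r^2\ell^2}{24}+\frac\lambda{\ell^2}\Big)+O\Big(\ell^3+\frac\lambda\ell\Big)\\&=\sqrt{\lambda/6}\ r|\Omega|+O(\lambda^{3/4}).\end{aligned}\tag{14}$$

Set $f_J=\mathbb Ev_t\in X_J\cap\mathcal B$. Since $\mathbb E\|w_r-v_t\|^2=\|w_r-f_J\|^2+V$, the right side of (14) bounds $R_\lambda(f_J)+\frac12\|w_r-f_J\|^2$. Taking $a$ small and then $r_0$ large, (13) finishes the proof. ∎

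We can now state the main result.

**Theorem 1.** *Under (12), the functionals $\lambda^{-1/2}R_\lambda$ on $X_J\cap\mathcal B$ Γ-converge in $L^1$ to*

$$\frac1{\sqrt6}\,\|\cdot\|_{\rm TV}\quad\text{on }\mathcal B.$$

*Every sequence along which they are bounded is relatively compact in $L^1$.*

*Suppose further that $F$ is bounded and $L^1$-continuous on $\mathcal B$, as (1) is, and that $\lambda=\tau/\alpha$ with $\sqrt{\alpha\tau}\to\mu\in(0,\infty)$. Then the minimum of (5) over $X_J\cap\mathcal B$ converges to*

$$\min_{f\in\mathcal B}\ F(f)+\frac{\mu}{\sqrt6}\|f\|_{\rm TV}.\tag{15}$$

*The minimizers are relatively compact in $L^1$, and every limit point solves (15).*

*Proof.* Lemmas 4 and 5 are the two conditions defining Γ-convergence.

For compactness, suppose that $R_\lambda(f_J)=O(\sqrt\lambda)$, and take an optimal family in (4). Then $\bar N=O(\lambda^{-1/2})$ and $V=O(\sqrt\lambda)$. Replace $v_t$ by $\min(v_t,M)$, which increases neither $N_t(v_t)$ nor $\|v_t-f_J\|$. Then average it over each split $t$-square of side $2h$. Each such averaging changes it by at most $M^2h^2$ in squared norm. The resulting functions $\tilde v_t$ are $t$-coarse and have no more cells than before. Since $h^2=o(\lambda)$,

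$$\mathbb E\|\tilde v_t-f_J\|^2\le2V+2M^2h^2\bar N=O(\sqrt\lambda).$$

So $\tilde f_J=\mathbb E\tilde v_t$ satisfies $\|\tilde f_J-f_J\|\to0$, and Lemma 2 gives $\|\tilde f_J\|_{\rm TV}=O(1)$. Bounded sets of $BV$ are relatively compact in $L^1$, which proves the claim.

Finally, $\alpha R_\lambda=\sqrt{\alpha\tau}\,\lambda^{-1/2}R_\lambda$. Minimizers of (5) over $X_J\cap\mathcal B$ exist by lower semicontinuity. Comparison with $f=0$ shows that they satisfy $R_\lambda=O(\sqrt\lambda)$, so they are relatively compact. Along a convergent subsequence, Lemma 4 shows that the objective in (15) at the limit is at most the lower limit of the minima. Lemma 5 shows that the upper limit of the minima is at most the objective in (15) at any $f\in\mathcal B$. The remaining assertions follow. ∎

The shifts are essential. With a single fixed shift the penalty is $\lambda N_0$. Dyadic step functions are dense in $\mathcal B$, and $\sqrt\lambda\,N_0\to0$ on each of them, so the Γ-limit at this scaling is identically zero.

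### D. Hard thresholding

The translation-invariant Haar denoiser of Coifman and Donoho [2] sets to zero every detail coefficient smaller than $\theta$ in magnitude, at all scales, and averages over shifts. Put $\theta=\sqrt{6\lambda}$. This denoiser is (2) without the sign constraint and with $N_t(v)$ equal to three times the number of nonzero detail coefficients in the $t$-shifted basis. Let $R^{\rm H}_\lambda$ be the corresponding penalty (4). Lemma 1 applies unchanged.

**Corollary 1.** *Under (12), the functionals $\theta^{-1}R^{\rm H}_\lambda$ on $X_J\cap\mathcal B$ Γ-converge in $L^1$ to*

$$\tfrac16\big(|\partial_1f|(\mathbb T)+|\partial_2f|(\mathbb T)\big).$$

*Proof.* Inequality (9) now holds with $\sum_i\min((x_Q^i)^2,1)$ in the definition of $c_\ell$. The proof of Lemma 3 therefore works with $b_Q^1=b_Q^2=1$. In Lemma 4 we may then use all fields with $|\varphi_1|,|\varphi_2|\le1$, which gives the lower bound.

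For the upper bound, we modify the proof of Lemma 5. After smoothing $f$ and fixing $a$, replace $f$ by its averages on a fixed square grid. Choose the grid so fine that values on touching squares differ by less than $a$. The TV of this step function is at most $|\partial_1f|(\mathbb T)+|\partial_2f|(\mathbb T)$. Its sets $S_j$ are unions of grid squares and have disjoint boundaries.

Define $w_r$ using the $\ell_\infty$ distance. Then (13) still holds. For large $r$, the function $w_r$ is affine on each of a bounded number of polygons, with gradient zero or of length $r$ along an axis. Estimate (14) holds as before, with the polygon boundaries in place of $\partial\Omega$.

On a split square inside one polygon, at most one Haar coefficient of $v_t$ is nonzero. Only $O(1/\ell)$ split squares meet a polygon boundary. Changing the definition of $N_t$ thus adds at most $O(\lambda/\ell)$ to (14). Since $\sqrt{\lambda/6}=\theta/6$, the result follows. ∎

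This limit is the continuum form of the anisotropic seminorm used by SPIRAL-TV.

## III. Algorithmic Details

Theorem 1 concerns global minimizers of a nonconvex function, which (3) need not find. We now fix the grid, return to the partition penalty, and bound the iterates themselves.

### A. Assumptions

We assume the following for $0\le k<K$.

- **(A1)** $F$ is convex and differentiable on the nonnegative images, and $f^0\ge0$.
- **(A2)** $F(f^{k+1})\le F(f^k)+\langle\nabla F(f^k),f^{k+1}-f^k\rangle+\frac{\alpha_k}2\|f^{k+1}-f^k\|^2$.
- **(A3)** No partition selected in (3) has a single-pixel cell.

Condition (A2) is the usual backtracking test, and it replaces the nonmonotone acceptance rule of [1]. It holds whenever $\alpha_k$ is at least a Lipschitz constant of $\nabla F$.

Condition (A3) can be checked during a run. It holds whenever the values of $s^k$ in every $2\times2$ block differ by less than $\sqrt{6n\lambda}$, where $\lambda=\tau/\alpha_k$. Indeed, let $\bar s$ be the mean of $s^k$ on such a block $Q$. By Jensen's inequality, merging four single-pixel cells and refitting raises the squared error by at most $\int_Q(s^k-\bar s)^2<6\lambda$. The merge saves $3\lambda$ in penalty, so it strictly lowers the objective in (2).

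For (1), we have $\|\nabla F\|_\infty\le G$ on nonnegative images, with $G$ independent of $n$. Since the denoiser does not increase the sup norm, $\|s^k\|_\infty\le\|f^0\|_\infty+G\sum_{j\le k}\alpha_j^{-1}$. For fixed $K$, $\tau$, $\|f^0\|_\infty$ and step bounds, (A3) therefore holds on all sufficiently fine grids.

### B. Global bound on the iterates

To handle the nonnegativity constraint we use a box-counting form of TV,

$$\|u\|_{\rm box}=\max_{\ell\ge2h}\ \ell^{-1}\,\mathrm{av}_\ell\ \mathrm{osc}_Qu,\qquad \mathrm{osc}_Qu=\max_Qu-\min_Qu .$$

It stays bounded as $n\to\infty$ for samples of a piecewise Lipschitz image with finitely many edge curves of finite length.

In the next two lemmas, $f_t$ solves (2) and $g_t=s-f_t$. On each cell, $f_t$ is the positive part of the mean of $s$. Hence $g_t$ has nonpositive integral on every cell, and zero integral on cells where $f_t>0$. In particular,

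$$\langle g_t,1\rangle\le0,\qquad\langle g_t,f_t\rangle=0.\tag{16}$$

**Lemma 6.** *For every $u\ge0$ in $X_J$,*

$$\mathbb E\langle g_t,u\rangle\le5J\sqrt\lambda\,\|u\|_{\rm box}.$$

*If $s\ge0$, the same holds with $\|u\|_{\rm TV}$ in place of $\|u\|_{\rm box}$.*

*Proof.* Let $v\ge0$ and $\eta>0$. Comparing $f_t$ with $f_t+\eta v$ and using the subadditivity of $N_t$ gives $\eta\langle g_t,v\rangle\le\frac12\eta^2\|v\|^2+\lambda N_t(v)$. Optimizing over $\eta$,

$$\langle g_t,v\rangle\le\sqrt{2\lambda N_t(v)}\,\|v\|.\tag{17}$$

Let $S\ne\mathbb T$ be a union of pixels. Call a $t$-square *mixed* if it meets both $S$ and $S^c$. Let $m_\ell$ be the number of mixed squares of side $\ell$, and put $\bar m_\ell=\sum_{\ell'\ge\ell}m_{\ell'}$.

Write $1_S=\sum_\ell v_\ell$, where $v_\ell$ is the indicator of the $t$-squares of side $\ell/2$ that lie in $S$ and have a mixed parent. Then $\|v_\ell\|^2\le\ell^2\bar m_\ell$. Also $N_t(v_\ell)\le3\bar m_\ell$, because $v_\ell$ can be nonconstant only on mixed squares of side at least $\ell$. By (17),

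$$\langle g_t,1_S\rangle\le\sqrt{6\lambda}\sum_\ell\ell\,\bar m_\ell\le2\sqrt{6\lambda}\sum_\ell\ell\,m_\ell .$$

By (16), this also holds for $S=\mathbb T$. Apply it to $S=\{u>z\}$ and integrate over $z>0$. A square $Q$ is mixed for a set of levels $z$ of measure $\mathrm{osc}_Qu$. Averaging over $t$ and summing over the $J$ scales proves the first claim.

Now let $s\ge0$, so that all cell fits are plain averages. Let $T$ be the set of squares split by $f_t$. For a $t$-square $Q$, let $\nu(Q)$ be the total variation of $u$ across pixel edges interior to $Q$. Each Haar coefficient of $u$ on $Q$ is at most $\nu(Q)/2$ in magnitude, so $|d_Q(u)|\le\nu(Q)$.

The set $T_z=\{Q:\nu(Q)>z\}$ is closed under taking parents. Comparing $f_t$ with the fit that splits $T\cup T_z$ gives

$$\sum_{Q\in T_z\setminus T}|d_Q(s)|^2\le6\lambda|T_z\setminus T|.$$

By the Haar expansion and Cauchy–Schwarz,

$$\begin{aligned}\langle g_t,u\rangle&\le\sum_{Q\notin T}|d_Q(s)|\,\nu(Q)=\int_0^\infty\sum_{Q\in T_z\setminus T}|d_Q(s)|\,dz\\&\le\sqrt{6\lambda}\int_0^\infty|T_z|\,dz=\sqrt{6\lambda}\sum_Q\nu(Q)\le\sqrt{6\lambda}\,J\,\|u\|_{\rm TV}.\qquad∎\end{aligned}$$

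The box-counting seminorm cannot be replaced by TV for general $s$. Let $s=\sqrt\lambda$ except at one pixel, where $s=-n\sqrt\lambda$. No split is worth its price, and $f_t=0$. If $u$ is the indicator of the other pixels, then $\langle g_t,u\rangle=(1-1/n)\sqrt\lambda$, whereas $\|u\|_{\rm TV}=4h$.

**Lemma 7.** *If each $f_t$ is $t$-coarse and $f=\mathbb Ef_t$, then*

$$\langle s-f,f\rangle\ge\frac{\sqrt\lambda}{2500J}\,\|f\|_{\rm TV}.$$

*Proof.* By (16), $\langle s,f\rangle=\mathbb E\|f_t\|^2$. So $\langle s-f,f\rangle$ equals the variance $V$ of the family $(f_t)$.

Call a split square *terminal* if its four children are cells. Let $Q$ be terminal with side $\ell$, and put $a=\mathrm{osc}_Qf_t$. Form $v$ by replacing $f_t$ on $Q$ with its minimum there. This removes at least one split. The difference $f_t-v$ is constant on cells and vanishes where $f_t=0$, so it is orthogonal to $g_t$. Optimality of $f_t$ then gives

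$$6\lambda\le\|f_t-v\|^2\le\tfrac34a^2\ell^2 .$$

The four children form a cycle whose jumps sum to at least $2a$, and each interface has length $\ell/2$. Hence $f_t$ has total variation at least $a\ell\ge\sqrt{8\lambda}$ inside $Q$.

Terminal squares are disjoint. Every split square contains one, and each lies in at most $J$ split squares. Thus $N_t(f_t)\le3J\|f_t\|_{\rm TV}/\sqrt{8\lambda}$. With $W=\mathbb E\|f_t\|_{\rm TV}$, Lemma 2 yields

$$W^2\le48^2\,\bar NV\le2500\,JWV/\sqrt\lambda .$$

The claim follows because $\|f\|_{\rm TV}\le W$. ∎

**Theorem 2.** *Assume (A1)–(A3), and put $\mu_k=\sqrt{\alpha_k\tau}$. For every $u\ge0$ in $X_J$, there is $k<K$ such that*

$$F(f^{k+1})+\frac{\mu_k}{2500J}\|f^{k+1}\|_{\rm TV}\le F(u)+5J\mu_k\|u\|_{\rm box}+\frac{\|f^0-u\|^2}{2\sum_{j<K}\alpha_j^{-1}}.\tag{18}$$

*If all $s^k\ge0$, then $\|u\|_{\rm box}$ may be replaced by $\|u\|_{\rm TV}$. At any fixed point of (3) satisfying (A3), the inequality holds without its last term.*

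*Proof.* Convexity and (A2) give

$$F(f^{k+1})-F(u)\le\langle\nabla F(f^k),f^{k+1}-u\rangle+\tfrac{\alpha_k}2\|f^{k+1}-f^k\|^2 .$$

Substitute $\nabla F(f^k)=\alpha_k(f^k-f^{k+1})+\alpha_k(f^{k+1}-s^k)$. The right side becomes

$$\tfrac{\alpha_k}2\big(\|f^k-u\|^2-\|f^{k+1}-u\|^2\big)+\alpha_k\langle s^k-f^{k+1},u-f^{k+1}\rangle .$$

By Lemmas 6 and 7 with $\lambda=\tau/\alpha_k$, the last term is at most

$$5J\mu_k\|u\|_{\rm box}-\frac{\mu_k}{2500J}\|f^{k+1}\|_{\rm TV}.$$

Divide by $\alpha_k$ and sum over $k<K$. The squared distances telescope, and a minimum is at most a weighted average, which gives (18). The case $s^k\ge0$ uses the second part of Lemma 6. At a fixed point, (A2) is trivial and the squared distances cancel. ∎

For constant $\alpha$, the last term in (18) is $\alpha\|f^0-u\|^2/(2K)$, as in the convex theory [17]. Here too the shifts are essential. Take $F=0$ and $\lambda<1/32$. The indicator of a dyadic quadrant is then a fixed point of the single-shift method, while (18) with $u=0$ forces every cycle-spun fixed point satisfying (A3) to be constant.

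## IV. Conclusion

In the regime (12), the cycle-spun partition method of SPIRAL is a proximal gradient method whose objective converges to an isotropic TV problem. Translation-invariant Haar hard thresholding leads in the same way to anisotropic TV. For partitions the effective weight is $\sqrt{\alpha\tau/6}$, so the step length is part of the model: quadrupling $\alpha$ doubles the regularization. This suggests holding $\alpha_k\tau$ fixed, rather than $\tau$, when the step varies.

The exact constant applies to the penalty and to global minimizers. For the iterates we have only (18), whose two weights differ by a factor of order $\log^2n$, and we have not optimized its constants. Whether that factor can be removed remains open.
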